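# Convergence or Universality: A Dichotomy for Opinion Evolution under Smooth Cognitive Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Alvim, Gaspar da Silva, Knight and Valencia, agents on a directed graph react to their disagreements through *bias functions*. We determine which families of smooth biases make opinions converge on every graph, including graphs where consensus is impossible. We assume that the biases have Lipschitz derivatives, vanish at $0$, and have non-negative slope there, positive for at least one of them. We also assume that each agent's new opinion, before clamping, strictly increases with their current one.

Exactly one of two things then happens. Either the family has a *scale*, a reparametrization of opinions satisfying one inequality, and every society converges from all initial opinions in $(0,1)$. Or the family is *universal*: societies with only two stubborn agents follow any prescribed continuous vector field on a cube up to an arbitrarily small error, and some fail to converge from an open set of initial opinions.

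The confirmation bias of Alvim et al. is not monotone, yet log-odds is a scale for it. Under this bias, opinions converge on every graph from every initial state, to a limit determined by the source components. We also find the exact thresholds for linear, Gaussian and exponential discounting of distant opinions.

**Keywords:** Cognitive bias, Multi-Agent Systems, Social Networks, Convergence

## 1 Introduction

Discussions on social networks rarely end in agreement. News outlets, parties and closed communities keep their own positions, and everyone else listens to several of them at once. A model of opinion formation should therefore say what happens when consensus is out of reach. The first question is whether opinions settle at all.

For the DeGroot model [8], in which agents average the opinions of their influencers, the answer is classical. If every agent has some self-influence, opinions converge on every graph. The limit is determined by the *source components*, the strongly connected groups that listen to no outsider.

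Alvim, Gaspar da Silva, Knight and Valencia [3] let each agent distort each disagreement by a *cognitive bias*. For continuous biases in their receptive-resistant region $\mathbf R$, they proved that a society reaches consensus exactly when all its source components converge to the same opinion.

These results and their extensions [17,18] do not say whether opinions converge once two source components disagree. The obstacle is that realistic biases are not monotone. Under confirmation bias, an influencer who moves further away may pull *less*, and the usual comparison arguments fail.

In this paper we answer the question for smooth biases, in societies where an agent's new opinion increases with their current one (Def. 1 and 2). The latter condition is automatic for the usual forms of confirmation bias. Our contributions are the following.

- **A dichotomy.** Consider a family of smooth biases, at least one of which has positive slope at $0$. It guarantees convergence on all graphs, from all initial opinions in $(0,1)$, *if and only if* it has a scale. Otherwise its societies can imitate any continuous vector field on a cube, using two stubborn agents (Th. 1).
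- **Confirmation bias always settles.** Under the confirmation bias of [3], opinions converge on every graph and from every initial state. As in the DeGroot model, the source components determine the limit (Th. 4).
- **Exact thresholds.** The biases $xe^{-kx^2}$ and $xe^{-k|x|}$ lie in $\mathbf R$ for all $k>0$. They have a scale for $k\le2$ and are universal for $k>2$. For $x(1-k|x|)$ with $0<k\le 2$, the threshold is $k=1$ (Th. 5).
- **Diversity can destroy convergence.** There are two biases in $\mathbf R$ that each have a scale but are universal together (Ex. 2).

We outline the main proof in Sec. 3.3 and give complete proofs in the Appendix.

## 2 An Opinion Model with Smooth Biases

We recall the model of [3] and then state our assumptions.

### 2.1 Influence Graph and Bias Update

An *influence graph* $G=(A,E,I)$ has agents $A=\{1,\dots,n\}$ and a weight $I_{j,i}\in(0,1]$ on each edge $(j,i)\in E$. Such an edge means that $j$ influences $i$, and we also say that $i$ *listens to* $j$. The *proportional influence* of $j$ on $i$ is $w_{ij}=I_{j,i}/\sum_{(k,i)\in E}I_{k,i}$, and $w_{ij}=0$ if there is no edge.

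A *society* is an influence graph with a *bias* $\beta_{i,j}:[-1,1]\to[-1,1]$ on each edge $(j,i)$. Its state of opinion $B\in[0,1]^n$ evolves by $B^{t+1}=\mu(B^t)$, where

$$\mu(B)_i=\big[B_i+F_i(B)\big]_0^1,\qquad F_i(B)=\sum_{j:(j,i)\in E}w_{ij}\,\beta_{i,j}(B_j-B_i).\tag{1}$$

Here $[\cdot]_0^1$ clamps a number to $[0,1]$. We call $F_i(B)$ the *pull* on $i$. The society *converges* from $B^0$ if $\lim_t B^t$ exists. For a family $\mathcal F$ of biases, finite or infinite, an *$\mathcal F$-society* is one whose biases all belong to $\mathcal F$.

An agent with no influencers is *stubborn*. A *source component* is a strongly connected component with no incoming edge from outside. A bias is *in the region* $\mathbf R$ if $\beta(0)=0$ and $0<\beta(x)/x<1$ for $x\ne0$.

*Remark 1 (Results used from [3]).* Suppose all biases are continuous and in $\mathbf R$.

- A strongly connected society converges to consensus [3, Th. 1].
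- Its minimum opinion never decreases, and it eventually increases strictly unless all opinions are already equal. The symmetric statement holds for the maximum [3, Lem. 1, Cor. 1].
- An arbitrary society reaches consensus iff its source components converge to a common value [3, Th. 2].

### 2.2 Smoothness and Inertia

**Definition 1 (Smooth Bias).** A bias $\beta$ is *smooth* if it has a Lipschitz derivative, $\beta(0)=0$ and $\beta'(0)\ge0$. It is *responsive* if moreover $\beta'(0)>0$.

**Definition 2 (Inertia).** A society has *inertia* if, for each agent $i$, the quantity $B_i+F_i(B)$ is strictly increasing in $B_i$ when the other opinions are fixed.

Inertia says that, hearing the same opinions, an agent who starts higher also ends higher. It holds on every graph when $x-\beta(x)$ is strictly increasing for each bias. For arbitrary smooth biases it holds under enough self-influence, namely when $\sum_{j\ne i}w_{ij}\max\beta_{i,j}'<1$ for all $i$.

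*Example 1 (Some Smooth Biases).* The biases $\mathtt{degroot}(x)=x$, $\mathtt{backf}(x)=-x^3$ and $\mathtt{ins}(x)=0$ of [3] are smooth. So are three standard ways of discounting distant opinions:

$$\mathtt{lin}_k(x)=x(1-k|x|),\qquad \mathtt{gauss}_k(x)=xe^{-kx^2},\qquad \mathtt{exp}_k(x)=xe^{-k|x|}.$$

Here $k>0$, and $k\le2$ for $\mathtt{lin}_k$ so that its values lie in $[-1,1]$. These three are responsive. They satisfy $\beta'(x)<1$ for $x\neq0$, so their societies always have inertia.

The confirmation bias of [3] is $\mathtt{conf}_\delta=\mathtt{lin}_{1/(1+\delta)}$ with $\delta>0$. It lies in $\mathbf R$ and is not monotone when $\delta<1$. The model of [2] uses $\mathtt{lin}_1$. ∎

### 2.3 Two Outlets Example

Suppose two stubborn outlets hold opinions $0$ and $1$ on the safety of a vaccine. A reader with opinion $x$ gives them weights $w_0$ and $w_1$, and feels the pull $w_1\beta(1-x)+w_0\beta(-x)$.

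For $\beta=\mathtt{lin}_1$ this pull is $(w_1-w_0)\,x(1-x)$. Measured in units of the log-odds $\log\frac{x}{1-x}$, it does not depend on $x$. This suggests that a bias may have its own natural way of measuring opinions.

For $\beta=\mathtt{gauss}_k$ with $k>2$ and $w_0=w_1$, the opinion $\frac12$ is an unstable rest point, because $\beta'(\frac12)<0$. A lone reader still converges. We shall see that a network of such readers can sustain far richer behaviour.

## 3 Scales and Convergence

Throughout this section, $\mathcal F$ is a family of smooth biases.

### 3.1 Scales, Amplifiers and Universality

**Definition 3 (Scale).** A *scale* for $\mathcal F$ is a $C^1$ function $\phi:(0,1)\to\mathbb R$ with $\phi'>0$ such that, for all $\beta\in\mathcal F$ and $x,\bar x,y,\bar y\in(0,1)$,

$$|\phi(y)-\phi(\bar y)|\le\phi(x)-\phi(\bar x)\quad\Longrightarrow\quad\phi'(x)\,\beta(y-x)\le\phi'(\bar x)\,\beta(\bar y-\bar x).\tag{2}$$

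The quantity $\phi'(x)\beta(y-x)$ is the pull of opinion $y$ on opinion $x$, measured on the scale. Eq. 2 compares two agents whose influencers are no further apart than they are. The agent who is ahead must not be pulled forward more than the one behind. For non-decreasing biases, the identity is a scale.

The obstruction to having a scale turns out to be a finite object.

**Definition 4 (Amplifier).** A *tug* at $x\in(0,1)$ is a tuple $\tau=(\beta_1,y_1,\beta_2,y_2)$ with $\beta_k\in\mathcal F$, $y_k\in(0,1)$ and $\beta_1(y_1-x)>0>\beta_2(y_2-x)$. For a function $\sigma$ on $(0,1)$, put

$$\ell_k=\frac{\beta_k'(y_k-x)}{|\beta_k(y_k-x)|},\qquad L_\tau(\sigma)=|\ell_1|\sigma(y_1)+|\ell_2|\sigma(y_2)-(\ell_1+\ell_2)\sigma(x).\tag{3}$$

An *amplifier* is a function $\sigma:(0,1)\to[0,\infty)$ with finite non-empty support such that every point of the support has a tug $\tau$ with $L_\tau(\sigma)>0$.

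An agent at $x$ who listens to $y_1$ and $y_2$ with weights $1/|\beta_k(y_k-x)|$ is at rest. Displace the three opinions slightly, by amounts proportional to $\sigma$, moving each influencer in its more effective direction. Then $L_\tau(\sigma)>0$ says that the agent is pushed further still.

**Proposition 1 (Differential Test).** *Consider locally Lipschitz functions $\rho:(0,1)\to(0,\infty)$ such that for almost every $x$, and for all $y\in(0,1)$ and $\beta\in\mathcal F$,*

$$|\beta'(y-x)|\,\rho(y)\le\beta'(y-x)\,\rho(x)+\beta(y-x)\,\rho'(x).\tag{4}$$

1. *If $\rho$ is such a function, any primitive of $1/\rho$ is a scale for $\mathcal F$.*
2. *If $\mathcal F$ contains a responsive bias and has no amplifier, such a function exists.*

Finally, we say what it means for a society to imitate a vector field. Given $m$ and $r$, let $K=[-1,1]^m$ and let $\xi(B)=\big((B_k-\frac12)/r\big)_{k\le m}$ be the rescaled opinions of the first $m$ agents.

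**Definition 5 (Universality).** The family $\mathcal F$ is *universal* if there is $r\in(0,\frac12)$ with the following property. Take any $m\ge1$, any continuous $f:K\to\mathbb R^m$, any $\varepsilon>0$, and any sufficiently small $\eta>0$. Then there is an $\mathcal F$-society with inertia, whose only source components are two stubborn agents, and a set $U$ of its states such that:

1. $U$ is relatively open in $\{B:\xi(B)\in K\}$, and $\xi(U)=K$.
2. If $B\in U$ and $\xi(\mu(B))\in K$, then $\mu(B)\in U$.
3. Every $B\in U$ satisfies

$$\big\|\xi(\mu(B))-\xi(B)-\eta f(\xi(B))\big\|_\infty\le\eta\varepsilon.\tag{5}$$

Thus, for as long as they remain in the cube, $m$ agents take Euler steps of $\dot\xi=f(\xi)$ with velocity error at most $\varepsilon$. The amplitude $r$ depends only on $\mathcal F$.

### 3.2 Convergence in Arbitrary Graphs

We can now state our main result.

**Theorem 1 (Dichotomy).** *Let $\mathcal F$ be a family of smooth biases, at least one of them responsive. The following are equivalent.*

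1. *Every $\mathcal F$-society with inertia converges from every initial state in $(0,1)^n$.*
2. *$\mathcal F$ has a scale.*
3. *$\mathcal F$ has no amplifier.*
4. *$\mathcal F$ is not universal.*

Hence a property of all graphs of all sizes is decided by one function of one variable. There is also no intermediate regime. If some $\mathcal F$-society with inertia fails to converge from a state in $(0,1)^n$, then $\mathcal F$-societies can imitate every vector field in the sense of Def. 5.

The two sides of the dichotomy are the following results.

**Theorem 2 (Convergence).** *Let $\mathcal F$ be a family of smooth biases with a scale. Every $\mathcal F$-society with inertia converges from every initial state in $(0,1)^n$. If its biases are all responsive and in $\mathbf R$, it converges from every initial state in $[0,1]^n$.*

**Theorem 3 (Universality).** *A family of smooth biases that contains a responsive bias and has an amplifier is universal.*

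**Corollary 1 (Endless Fluctuation).** *If $\mathcal F$ is universal, some $\mathcal F$-society with inertia and two stubborn agents fails to converge from every state in a non-empty open subset of $(0,1)^n$.*

We comment on two of the conditions before turning to the proof.

*Societies without Inertia.* Two agents who listen only to each other with bias $\mathtt{degroot}$ swap opinions forever, although the identity is a scale. So inertia cannot be dropped from Th. 2.

*Fewer Sources.* For biases in $\mathbf R$, a society with a single source component reaches consensus (Rem. 1). For such families, two source components are the fewest possible in Def. 5.

### 3.3 Proof Outline of Th. 1

Th. 2 gives $2\Rightarrow1$, Cor. 1 gives $1\Rightarrow4$, Th. 3 gives $4\Rightarrow3$, and Prop. 1 gives $3\Rightarrow2$.

*From a scale to convergence.* We measure the distance between states $B$ and $\bar B$ by $\max_i|\phi(B_i)-\phi(\bar B_i)|$. The update may increase this distance. For instance, under $\mathtt{lin}_1$ an agent who listens only to opinion $1$ replaces $1-x$ by $(1-x)^2$, which stretches log-odds.

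However, the distance to a *rest point* cannot increase. Moreover, an agent can remain at the maximal distance only by standing still. It follows that every minimal invariant set is a rest point, and a run that accumulates at a rest point converges to it.

*From no amplifier to a scale.* Any finitely many inequalities $L_\tau\le0$ define a nonlinear eigenvalue problem. A positive eigenvalue would give an amplifier, so the eigenvector satisfies the inequalities. Compactness gives one function $\rho$ that satisfies all of them. Tugs with very small disagreements then force $\rho$ to be locally Lipschitz and to obey Eq. 4.

*From an amplifier to universality.* We ask which functions of $m$ input opinions a feed-forward network can produce as a *faint* displacement of one agent. These functions form a closed vector space, with subtraction supplied by a decreasing part of some bias.

Layers of tugs magnify a faint displacement until the nonlinearity of the bias acts on it. This makes the space an algebra, so it contains every continuous function. Finally we close the loop: the inputs listen, with very small weight, to agents that compute where the inputs should go.

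### 3.4 Convergence under Confirmation Bias

The example of Sec. 2.3 extends to all biases whose discount factor changes slowly enough.

**Proposition 2 (Log-Odds).** *The function $\log\frac{x}{1-x}$ is a scale for the family of all smooth biases $\beta(x)=x\,c(x)$ such that $(1-|x|)\,|c'(x)|\le c(x)$ for $0<|x|<1$.*

This family contains $\mathtt{degroot}$, $\mathtt{ins}$, every $\mathtt{lin}_k$ with $k\le1$, and every $\mathtt{gauss}_k$ with $k\le2$. So Th. 2 applies to arbitrary mixtures of them. For the bias of [3] we obtain more.

**Theorem 4 (Confirmation Bias).** *Suppose each edge has a bias $\mathtt{conf}_\delta$, with its own $\delta>0$. Then the society converges from every initial state in $[0,1]^n$. The limit depends on the initial state only through the consensus values of the source components.*

Thus agents outside the source components forget their initial opinions entirely, despite their confirmation bias. A slightly stronger bias behaves very differently.

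**Theorem 5 (Exact Thresholds).** *For the single-bias families of Ex. 1, the dichotomy is as follows.*

| Bias | Has a scale | Universal |
|---|---|---|
| $x(1-k\lvert x\rvert)$ | $0<k\le1$ | $1<k\le2$ |
| $xe^{-kx^2}$ | $0<k\le2$ | $k>2$ |
| $xe^{-k\lvert x\rvert}$ | $0<k\le2$ | $k>2$ |

In each row, a scale exists exactly when the reaction does not peak before the disagreement reaches $\frac12$. The bias of [2] lies on the threshold.

**Corollary 2 (Backfire and Bounded Confidence).** *Let $\mathcal F$ be as in Th. 1. Suppose some $\beta\in\mathcal F$ has $a\beta(a)<0$ for some $a$, or $\beta(a)>0=\beta(b)$ for some $0<a<b<1$. Then $\mathcal F$ is universal.*

*Proof.* If $\phi$ is a scale, Eq. 2 with $y=\bar y$ shows that $x\mapsto\phi'(x)\beta(y-x)$ is non-increasing. This function vanishes at $x=y$. Letting $y$ vary excludes both situations. ∎

*Example 2 (Mixing Two Biases).* Let $0<\delta<1$. The biases $\mathtt{conf}_\delta$ and $x^3/3$ lie in $\mathbf R$. They have the scales log-odds and identity, respectively. Yet together they are universal.

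To see this, suppose $\rho$ satisfies Eq. 4 for both. For the cubic bias, Eq. 4 reads $3(\rho(x+d)-\rho(x))\le d\,\rho'(x)$. Dividing by $|d|$ and letting $d\to0$ from each side gives $\rho'=0$ almost everywhere. So $\rho$ is constant, and Eq. 4 makes $\mathtt{conf}_\delta$ non-decreasing, which is false. By Prop. 1 there is an amplifier, and Th. 3 applies. ∎

## 4 Concluding Remarks and Related Work

Under the assumptions of Th. 1, a family of biases either has a scale, which forces convergence, or is universal. The dividing line runs through the region $\mathbf R$, so biases that all guarantee consensus in strongly connected societies can behave in opposite ways once two sources disagree.

The dichotomy does not cover non-smooth biases, such as the fanaticism bias of [3], or families with no responsive member. Initial opinions equal to $0$ or $1$ are covered only as stated in Th. 2, which leaves that case open for $\mathtt{lin}_1$. Our universal societies are specially designed, and we give no bound on their size.

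The closest work is [3], together with [2] and the extensions to generalized biases [18] and changing influence [17]. Their convergence theorems concern consensus. Convergence without consensus has been studied for monotone aggregation rules [5], and under contraction-type conditions in a fixed norm [1,10]. Brooks, Chodrow and Porter [4] analyse the steady states of a smooth bounded-confidence model with stubborn agents on undirected graphs. Our condition allows non-monotone biases and arbitrary directed graphs, and it is necessary as well as sufficient.

Complicated behaviour is known in other models. Heterogeneous Hegselmann–Krause dynamics need not converge [11,13], and Chazelle's influence systems can simulate Turing machines [6]. Both rely on discontinuous changes of the graph. Nijholt et al. [16] obtain chaos by diffusively coupling multi-dimensional systems, and recurrent neural networks approximate general dynamics on bounded time intervals [12]. Here opinions are scalar, the graph is fixed, the weights are positive, and the biases are given in advance.

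Several of our tools have precedents. State-dependent maximum norms and weak contraction come from contraction theory [7,14]. Changing variables to obtain contraction up to an exact threshold is familiar from spin systems [15]. The rescaled iterates in Lem. A.6 follow Poincaré's construction at a repelling fixed point. The passage from a nonlinear function to an algebra in Lem. A.7 is the argument of de Leeuw and Katznelson [9].

## A Appendix

### A.1 From a Scale to Convergence

*Remark A.1 (Setting).* In this subsection we fix a society with inertia whose biases are smooth and have a scale $\phi$. By continuity, the conclusion of Eq. 2 also holds when $y=\bar y\in\{0,1\}$ and $x\ge\bar x$. Self-loops contribute nothing to the pull.

**Lemma A.1 (Averaging).** *Let $c_{ij}(d)=\int_0^1\beta_{i,j}'(sd)\,ds$. For every state $B$ there is a stochastic matrix $P$ with $B+F(B)=PB$ and $P_{ij}=w_{ij}c_{ij}(B_j-B_i)$ for $j\ne i$. In particular, the clamp is never active.*

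*Proof.* The function $x\mapsto\phi'(x)\beta(y-x)$ is non-increasing and vanishes at $y$. Hence $d\beta(d)\ge0$ for all $d$. Since $\beta_{i,j}(d)=d\,c_{ij}(d)$ and $c_{ij}(0)=\beta_{i,j}'(0)$, we get $c_{ij}\ge0$.

Inertia gives $\sum_{j\ne i}w_{ij}\beta_{i,j}'(B_j-B_i)\le1$ in every state. Apply this with each $B_j$ replaced by $B_i+s(B_j-B_i)$, and integrate over $s\in[0,1]$. This gives $\sum_{j\ne i}P_{ij}\le1$, so we may put $P_{ii}=1-\sum_{j\ne i}P_{ij}$. ∎

A scale may be infinite at $0$ and $1$, so we treat separately the agents who tend to these values. Given a partition $A=N\cup Z_0\cup Z_1$ and $x\in(0,1)^N$, let $\hat x$ extend $x$ by $0$ on $Z_0$ and by $1$ on $Z_1$. Put $T(x)=\mu(\hat x)|_N$.

**Lemma A.2 (Confinement).** *Suppose that $B^0\in(0,1)^n$, or that all biases are responsive and in $\mathbf R$. Then there are a partition as above and a compact box $Q\subset(0,1)^N$ such that:*

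1. *opinions in $Z_0$ and $Z_1$ converge geometrically to $0$ and $1$, respectively;*
2. *$T(Q)\subseteq Q$, and $B^t|_N\in Q$ for all large $t$.*

*Proof.* If $B^0\in(0,1)^n$, take $N=A$ and $Q=[\min B^0,\max B^0]^n$, and use Lem. A.1.

In the second case each $c_{ij}$ is continuous and positive on $[-1,1]$. So there is $\kappa\in(0,1)$ with $P_{ij}\ge\kappa$ for all states and all edges $(j,i)$ with $j\ne i$. On such edges,

$$\mu(B)_i\ge\kappa B_j,\qquad 1-\mu(B)_i\ge\kappa(1-B_j).\tag{6}$$

By Rem. 1, each source component $S$ converges to a value $v_S$. If $v_S\in\{0,1\}$, the same remark shows that its members hold that opinion from the start. Every agent is reachable from some source component. For $b\in\{0,1\}$, let $Z_b$ consist of the agents reachable only from source components with $v_S=b$.

The set $Z_0$ contains all influencers of its members, so $M^t=\max_{i\in Z_0}B_i^t$ is non-increasing. If $j\ne i$ influences $i\in Z_0$, then $B_i^{s+1}\le(1-\kappa)M^s+\kappa B_j^s$. By induction on $k$, an agent of $Z_0$ at distance $k$ from the source components satisfies $B_i^s\le(1-\kappa^k)M^t$ for all $s\ge t+k$. Hence $M^{t+n}\le(1-\kappa^n)M^t$. The argument for $Z_1$ is symmetric, which proves item 1.

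Choose $\epsilon\in(0,\frac12)$ with $\epsilon<v_S<1-\epsilon$ whenever $0<v_S<1$. For $i\in N$, let $k_i$ be the distance to $i$ from the source components with $v_S>0$, and $l_i$ the distance from those with $v_S<1$. Both are finite. Put

$$Q=\prod_{i\in N}\big[\kappa^{k_i}\epsilon,\ 1-\kappa^{l_i}\epsilon\big].$$

Applying Eq. 6 along shortest paths shows that $B^t|_N\in Q$ for large $t$.

It remains to check that $T(Q)\subseteq Q$. On a source component contained in $N$, all intervals equal $[\epsilon,1-\epsilon]$, and averaging preserves them. Any other $i\in N$ has an influencer $j$ that lies in $Z_1$, or lies in $N$ with $k_j=k_i-1$. So Eq. 6 gives $T(x)_i\ge\kappa^{k_i}\epsilon$ for $x\in Q$. The upper bound is symmetric. ∎

For $x,p\in Q$, write $d_\phi(x,p)=\max_{i\in N}|\phi(x_i)-\phi(p_i)|$.

**Lemma A.3 (Distance to a Rest Point).** *Let $x,p\in Q$ and $i\in N$, with $T(p)_i=p_i$. Then $|\phi(T(x)_i)-\phi(p_i)|\le d_\phi(x,p)$. If equality holds, then $T(x)_i=x_i$.*

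*Proof.* Let $a=d_\phi(x,p)$. We prove $\phi(T(x)_i)\le\phi(p_i)+a$ and its equality case. The lower bound is symmetric.

If $\phi(p_i)+a$ is outside the range of $\phi$, the inequality is strict. Otherwise let $\phi(u)=\phi(p_i)+a$, so that $u\ge x_i$. For each influencer $j\ne i$, Eq. 2 gives

$$\phi'(u)\,\beta_{i,j}(\hat x_j-u)\le\phi'(p_i)\,\beta_{i,j}(\hat p_j-p_i).$$

Sum with weights $w_{ij}$. The right side becomes $\phi'(p_i)F_i(\hat p)=0$. By inertia,

$$T(x)_i\le u+\sum_{j\ne i}w_{ij}\,\beta_{i,j}(\hat x_j-u)\le u,$$

and the first inequality is strict unless $x_i=u$. ∎

**Proof of Th. 2 (Convergence).** Take the partition and box of Lem. A.2. We may assume $N\ne\emptyset$. Let $x^t=B^t|_N$. The map $\mu$ is Lipschitz, and $\phi$ is Lipschitz on compact subintervals. So the errors $\epsilon_t=d_\phi(x^{t+1},T(x^t))$, defined for large $t$, decay geometrically.

The set of accumulation points of $(x^t)$ is therefore mapped into itself by $T$. It is compact and non-empty, so it contains a minimal non-empty compact set $M$ with $T(M)\subseteq M$. Every forward orbit in $M$ is dense in $M$.

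We claim that $M$ is a single point. Let $N_0$ be the set of coordinates that are constant on $M$, and suppose $N_0\ne N$. Freeze these coordinates at their values on $M$. Brouwer's theorem, applied to the other coordinates, gives $p\in Q$ that has the frozen values on $N_0$ and satisfies $T(p)_i=p_i$ for $i\notin N_0$.

By Lem. A.3, $d_\phi(T(x),p)\le d_\phi(x,p)$ for $x\in M$. The minimizers of $d_\phi(\cdot,p)$ on $M$ thus form a compact invariant set. By minimality, $d_\phi(\cdot,p)$ is a constant $a$ on $M$. For $x\in M$, consider the non-empty set

$$W(x)=\{i\in N\setminus N_0:\ |\phi(x_i)-\phi(p_i)|=a\}.$$

By the equality case of Lem. A.3, every $i\in W(T(x))$ satisfies $T(x)_i=x_i$, and hence lies in $W(x)$. So the finite non-empty sets $W(T^s(x))$ decrease with $s$ and have a common element $i$. Coordinate $i$ is constant along the orbit of $x$, and by density it is constant on $M$. This contradicts $i\notin N_0$.

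Thus $M=\{p\}$ with $T(p)=p$. By Lem. A.3, $d_\phi(x^{t+1},p)\le d_\phi(x^t,p)+\epsilon_t$ for large $t$. Since $\sum_t\epsilon_t<\infty$ and $p$ is an accumulation point, $x^t\to p$. ∎

### A.2 From No Amplifier to a Scale

**Proof of Prop. 1, item 1.** Let $\phi'=1/\rho$. In the coordinates $s=\phi(x)$ and $u=\phi(y)$, put $H(s,u)=\beta(y-x)/\rho(x)$. This function is locally Lipschitz. For $s$ outside a null set, it is differentiable at $(s,u)$ for every $u$, with

$$\partial_sH=-\frac{\beta'(y-x)\rho(x)+\beta(y-x)\rho'(x)}{\rho(x)},\qquad \partial_uH=\frac{\beta'(y-x)\rho(y)}{\rho(x)}.$$

Eq. 4 says that $\partial_sH+|\partial_uH|\le0$. Hence $H$ is non-increasing along every segment parametrized by $s$ whose slope lies in $[-1,1]$. This is Eq. 2. ∎

*Remark A.2 (The Responsive Bias).* Until the end of Sec. A.3, we fix a responsive $\alpha\in\mathcal F$ and $h\in(0,\frac14)$ with $\alpha'>0$ on $[-h,h]$.

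**Lemma A.4 (Alternative).** *If $\mathcal F$ has no amplifier, there is $\rho:(0,1)\to(0,\infty)$ with $L_\tau(\rho)\le0$ for every tug $\tau$.*

*Proof.* For $x,y\in(0,1)$ with $0<|x-y|\le h$, fix a tug $\tau_{x,y}$ at $x$ as follows. Both biases are $\alpha$, one opinion is $y$, and the other lies within $h$ of $x$ on the opposite side. Both $\ell_k$ are then positive. So there is a constant $C_{x,y}$ such that $\sigma\ge0$ and $L_{\tau_{x,y}}(\sigma)\le0$ imply $\sigma(y)\le C_{x,y}\,\sigma(x)$.

Fix also a finite grid $S_0\subset(0,1)$ that contains $\frac12$ and divides $[0,1]$ into intervals of length at most $h$.

Let $\mathcal T$ be any finite set of tugs. Let $S\supseteq S_0$ be a finite set containing all their base points and opinions. Add to $\mathcal T$ all the tugs $\tau_{x,y}$ with $x,y\in S$. For $\sigma\in[0,\infty)^S$, extended by zero outside $S$, define

$$(\mathcal L\sigma)(x)=\max\{L_\tau(\sigma):\tau\in\mathcal T\text{ is a tug at }x\},\qquad x\in S.$$

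This map is continuous, and $\mathcal L\sigma+C\sigma\ge\sigma$ for a large constant $C$. Normalizing $\mathcal L\sigma+C\sigma$ to have sum $1$ gives a continuous self-map of the simplex. By Brouwer's theorem, $\mathcal L\sigma=\Lambda\sigma$ for some non-zero $\sigma\ge0$ and some $\Lambda\in\mathbb R$.

If $\Lambda>0$, then $\sigma$ is an amplifier. So $\Lambda\le0$, and $L_\tau(\sigma)\le0$ for all $\tau\in\mathcal T$. Chaining the inequalities $\sigma(y)\le C_{x,y}\sigma(x)$ through the grid shows that $\sigma>0$ on $S$. After normalizing $\sigma(\frac12)=1$, it also gives $C_x^{-1}\le\sigma(x)\le C_x$ for $x\in S$, where $C_x\ge1$ depends only on $x$ and not on $\mathcal T$ or $S$.

Redefine $\sigma$ to be $1$ outside $S$. We obtain a point of the compact space $\prod_{x\in(0,1)}[C_x^{-1},C_x]$ that satisfies the inequalities of the original finite set of tugs. Each inequality defines a closed set, so one point satisfies all of them. ∎

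**Proof of Prop. 1, item 2.** Take $\rho$ from Lem. A.4 and fix $x$. For $\beta(y-x)\ne0$, consider the quotient

$$\frac{|\beta'(y-x)|\rho(y)-\beta'(y-x)\rho(x)}{\beta(y-x)}.$$

The inequalities $L_\tau(\rho)\le0$ say that each quotient with positive denominator is at most each quotient with negative denominator. Both kinds occur for $\beta=\alpha$. Choose a real number $\lambda(x)$ between the two kinds. Whenever $\beta(y-x)\neq0$, we then have

$$|\beta'(y-x)|\rho(y)-\beta'(y-x)\rho(x)\le\lambda(x)\,\beta(y-x).\tag{7}$$

Taking $\beta=\alpha$, for $|d|\le h$ and $x+d\in(0,1)$ we get

$$0<\rho(x+d)\le\rho(x)+\lambda(x)\,q(d),\qquad q(d)=\alpha(d)/\alpha'(d).\tag{8}$$

The ratio $q(d)/d$ is positive and bounded, and it tends to $1$ as $d\to0$. We use Eq. 8 four times.

1. Fixing $x$ and varying $d$ shows that $\rho$ is locally bounded.
2. Fixing a small $d_0>0$ gives $-\rho(x)/q(d_0)\le\lambda(x)\le\rho(x)/|q(-d_0)|$. So $\lambda$ is locally bounded.
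3. Hence $\rho(y)-\rho(x)\le C|y-x|$ locally. Exchanging $x$ and $y$ shows that $\rho$ is locally Lipschitz.
4. Where $\rho$ is differentiable, letting $d\to0$ from each side gives $\lambda(x)=\rho'(x)$.

Finally, Eq. 7 also holds when $\beta(y-x)=0$. If $\beta'(y-x)=0$ this is trivial. Otherwise the zero is isolated, and the claim follows by continuity in $y$. This proves Eq. 4. ∎

### A.3 From an Amplifier to Universality

*Remark A.3 (The Amplifier).* Fix an amplifier $\sigma$ with support $S$, and for each $x\in S$ a tug at $x$ with $L_\tau(\sigma)>0$. At a point where $\sigma$ is maximal, $\ell_1,\ell_2\ge0$ would give $L_\tau(\sigma)\le0$. So some $\beta_*\in\mathcal F$ has a negative derivative somewhere in $(-1,1)$.

**Circuits.** Fix $m\ge1$ and $0<r\le h$. Functions on $K=[-1,1]^m$ carry the supremum norm. A *circuit* is a finite list of agents, each with a continuous *profile* $X_i:K\to(0,1)$. There are three kinds of agent.

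- The $m$ *inputs* have profiles $X_k(\xi)=\frac12+r\xi_k$.
- An *anchor* has a constant profile.
- A *gate* listens to some earlier agents, with positive weights $a_{ij}$ and biases in $\mathcal F$. Throughout $K$ it satisfies

$$\sum_ja_{ij}\,\beta_{i,j}(X_j-X_i)=0,\qquad\sum_ja_{ij}\,\beta_{i,j}'(X_j-X_i)>0.\tag{9}$$

We will normalize the weights at the end. A function is *realizable* if it is a profile in some circuit. Circuits can be merged by sharing their inputs. A gate listening to one agent with bias $\alpha$ can copy that agent's profile. So a gate may use the same realizable function several times, with different biases.

**Tethers.** A *tether* at $x\in(0,1)$ consists of two anchors at $x\pm d_0$, with $0<d_0<h$, to which a gate listens with bias $\alpha$ and weights $a_\pm>0$. Its pull on the opinion $x+z$ is

$$\Pi(z)=a_+\alpha(d_0-z)+a_-\alpha(-d_0-z).$$

We can choose the weights so that $\Pi(0)=0$ and $-\Pi'(0)$ is any given positive number. We can also make $\Pi(0)$ any given number, with $-\Pi'(0)$ as large as we wish.

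**Small displacements.** Take $x\in(0,1)$ and finitely many triples $(a_k,\beta_k,y_k)$ with $a_k>0$, $\beta_k\in\mathcal F$ and $y_k\in(0,1)$. Choose a tether at $x$ such that

$$\sum_ka_k\beta_k(y_k-x)+\Pi(0)=0,\qquad D:=\sum_ka_k\beta_k'(y_k-x)-\Pi'(0)>0.$$

By the implicit function theorem, the equation $\sum_ka_k\beta_k(y_k+z_k-x-R)+\Pi(R)=0$ defines a *response* $R(z)$ near $z=0$. It has a Lipschitz derivative, and

$$R(0)=0,\qquad\partial_kR(0)=a_k\beta_k'(y_k-x)/D.\tag{10}$$

If the functions $y_k+Z_k$ are realizable and all $\|Z_k\|$ are small, then $x+R(Z)$ is the profile of a tethered gate.

**Faint signals.** Let $V_x$ be the set of $f\in C(K)$ with the following property. For every $\epsilon>0$ and all sufficiently small $\gamma>0$, some realizable $X$ satisfies $\|X-x-\gamma f\|\le\epsilon\gamma$.

**Lemma A.5 (Linear Operations).** *The set $V=V_x$ does not depend on $x$. It is a closed linear subspace of $C(K)$ containing the constants. It also contains $\beta(X-x)$ for every realizable $X$, every $\beta\in\mathcal F$ and every $x\in(0,1)$.*

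*Proof.* By its definition, $V_x$ is closed under uniform limits and positive multiples. Anchors provide the constants. By Eq. 10, if $f_k\in V_{y_k}$ then $\sum_k\beta_k'(y_k-x)f_k\in V_x$.

Using $\alpha$ once gives $V_y\subseteq V_x$ for $|x-y|\le h$, so all the sets $V_x$ coincide. Using $\alpha$ twice, with $y_1=y_2=x$, gives sums. Using $\beta_*$ at a disagreement where its derivative is negative gives negatives.

For the last claim, take a tether at $x$ with $\Pi(0)=0$ and $\Pi'(0)=-1$. Let the gate also listen to $X$ with bias $\beta$ and weight $\gamma$. Its pull at $x+z$ is $\gamma\beta(X-x-z)+\Pi(z)$. For small $\gamma$, this has $z$-derivative at most $-\frac12$ on a fixed neighbourhood of $0$, uniformly on $K$.

The pull therefore has a unique zero $Z(\xi)$ in that neighbourhood. This zero is continuous in $\xi$ and satisfies $\|Z\|\le2\gamma$. Substituting back gives $Z=\gamma\beta(X-x)+O(\gamma^2)$. ∎

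**Lemma A.6 (Amplification).** *For every $x_0\in(0,1)$ there are $\zeta_0>0$ and a strictly increasing Lipschitz function $g:[-\zeta_0,\zeta_0]\to(0,1)$ with $g(0)=x_0$, independent of $m$ and $r$, with the following property. If $f\in V$ and $\|f\|\le\zeta_0$, then $g\circ f$ is a uniform limit of profiles of tethered gates.*

*Proof.* **One layer.** For $x\in S$, use the tug fixed in Rem. A.3 to define

$$\Gamma_x=\frac{|\ell_1|\sigma(y_1)+|\ell_2|\sigma(y_2)}{\sigma(x)}+\alpha'(0).$$

Then $\Gamma_x>0$ and $\Gamma_x>\ell_1+\ell_2+\alpha'(0)$. Choose $\Gamma>1$ such that $\Gamma_x/\Gamma>\ell_1+\ell_2+\alpha'(0)$ for all $x\in S$.

A *layer* has one agent for each pair $(x,s)\in S\times\{\pm1\}$, with opinion near $x$. Given one layer, we build the next. Its gate $(x,s)$ listens to the following agents.

- For $k=1,2$, it listens with bias $\beta_k$ and weight $1/|\beta_k(y_k-x)|$ to agent $(y_k,ss_k)$ of the given layer. Here $s_k=-1$ if $\ell_k<0$, and $s_k=1$ otherwise. If $y_k\notin S$, it listens instead to an anchor at $y_k$.
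- It listens with bias $\alpha$ and weight $1$ to agent $(x,s)$ of the given layer.

With no displacements, these three pulls are $1$, $-1$ and $0$. We can therefore add a tether with $\Pi(0)=0$ that makes $D=\Gamma_x/\Gamma$.

The responses form a map $\Phi$ from the displacements of one layer to those of the next. It has a Lipschitz derivative near $0$, and $\Phi(0)=0$. By Eq. 10, its Jacobian $J$ at $0$ is

$$(Jz)_{x,s}=\frac{\Gamma}{\Gamma_x}\Big(\sum_{k:\,y_k\in S}\ell_k\,z_{y_k,ss_k}+\alpha'(0)\,z_{x,s}\Big).$$

Use the norm $\|z\|=\max_{x,s}|z_{x,s}|/\sigma(x)$, and put $v_{x,s}=s\,\sigma(x)$. Then $\|v\|=1$, $\|J\|\le\Gamma$ and $Jv=\Gamma v$.

**Many layers.** Choose $C$ with $\|\Phi'(z)-J\|\le C\Gamma\|z\|$ near $0$. Choose $\zeta_1>0$ so small that this bound and the layer construction are valid for $\|z\|\le2\zeta_1$, and that $\exp(2C\zeta_1/(\Gamma-1))\le\frac32$.

For $\|z\|\le\zeta_1$ and $0\le l\le p$, put $z_l=\Phi^l(\Gamma^{-p}z)$. We have $\|z_{l+1}\|\le\Gamma\|z_l\|(1+C\|z_l\|)$. Induction on $l$ then gives

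$$\|z_l\|\le2\Gamma^{l-p}\zeta_1,\qquad\prod_{j<l}(1+C\|z_j\|)\le\exp\Big(\frac{2C\zeta_1}{\Gamma-1}\Big)\le\frac32.$$

So $\Psi_p(z)=\Phi^p(\Gamma^{-p}z)$ is defined for $\|z\|\le\zeta_1$. By the chain rule,

$$\big\|\Psi_p'(z)-(J/\Gamma)^p\big\|\le\prod_{j<p}(1+C\|z_j\|)-1\le\tfrac12.$$

In particular, every $\Psi_p$ is $\frac32$-Lipschitz.

Suppose first that $x_0\in S$. Put $\zeta_0=\zeta_1/2$ and $g_p(\zeta)=x_0+\Psi_p(\zeta v)_{x_0,1}$. Since $(J/\Gamma)^pv=v$, the derivative of $g_p$ lies between $\frac12\sigma(x_0)$ and $\frac32\sigma(x_0)$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[-\zeta_0,\zeta_0]$ to a strictly increasing Lipschitz function $g$ with $g(0)=x_0$.

Now let $f\in V$ with $\|f\|\le\zeta_0$, and let $0<\epsilon<\zeta_0$. Each function $s\,\sigma(x)f$ belongs to $V_x$. So for all large $p$ we can realize a first layer with displacements $\Gamma^{-p}Z(\xi)$, where $\|Z(\xi)-f(\xi)v\|\le\epsilon$ on $K$. After $p$ further layers, gate $(x_0,1)$ has a profile within $\frac32\sigma(x_0)\epsilon$ of $g_p\circ f$. Taking $\epsilon$ small and $p$ far along the subsequence proves the claim for $x_0\in S$.

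**Other base points.** Suppose the claim holds at $x_0$, and let $x_1\in(0,1)$ with $|x_1-x_0|\le h$. Append a tethered gate at $x_1$ with the single triple $(1,\alpha,x_0)$. Its response has $R'(0)>0$. After shrinking $\zeta_0$, the function $x_1+R(g-x_0)$ proves the claim at $x_1$. Finitely many such steps reach any point of $(0,1)$. ∎

**Lemma A.7 (All Functions Are Signals).** $V=C(K)$.

*Proof.* The open set $\{d\in(-1,1):\beta_*'(d)<0\}$ is non-empty and does not contain $0$. So it has a boundary point $c\in(-1,1)$. Then $\beta_*'(c)=0$, and $\beta_*$ is not constant on any neighbourhood of $c$.

Choose $x_0,x\in(0,1)$ with $x_0-x=c$. Take $g$ from Lem. A.6 at $x_0$, and put $\theta(\zeta)=\beta_*(g(\zeta)-x)$. This function is continuous and non-constant. Since $g$ is Lipschitz, $\theta'(0)=0$. Hence $\theta$ is not affine. By Lem. A.5 and A.6, $\theta\circ f\in V$ whenever $f\in V$ and $\|f\|\le\zeta_0$.

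Convolve $\theta$ with a sufficiently narrow $C^\infty$ bump $\chi$. The result $\tilde\theta$ is $C^\infty$ and non-affine on a slightly smaller interval, so $\tilde\theta''(b)\ne0$ at some interior point $b$. Let $f\in V$ be arbitrary. For small $|s|$, the function

$$\tilde\theta(b+sf)=\int\theta(b-u+sf)\,\chi(u)\,du$$

is a uniform limit of linear combinations of elements of $V$, so it lies in $V$. Therefore $V$ contains

$$\lim_{s\to0}\frac{\tilde\theta(b+sf)+\tilde\theta(b-sf)-2\tilde\theta(b)}{s^2}=\tilde\theta''(b)\,f^2,$$

where the limit is uniform. A linear space closed under squaring is an algebra. This algebra contains the constants and, by Lem. A.5, the functions $\alpha(r\xi_k)$, which separate the points of $K$. The Stone–Weierstrass theorem finishes the proof. ∎

**Proof of Th. 3 (Universality).** Take $g$ from Lem. A.6 at $x_0=\frac12$. Fix $r\le h$ such that the range of $g$ contains $[\frac12-2r,\frac12+2r]$. Let $m$, $f$ and $\varepsilon$ be given.

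**Computing the targets.** Let $\alpha^{-1}$ be the inverse of $\alpha$ restricted to $[-r,r]$. For a small $\kappa>0$, the functions $u_k=X_k+\alpha^{-1}(\kappa f_k)$ are well defined, with values in $[\frac12-2r,\frac12+2r]$. By Lem. A.7, $g^{-1}\circ u_k\in V$. By Lem. A.6, there is a circuit with tethered gates $o_1,\dots,o_m$ whose profiles are so close to the $u_k$ that

$$\|\alpha(X_{o_k}-X_k)-\kappa f_k\|\le\kappa\varepsilon/2.\tag{11}$$

**Supplying the anchors.** Choose $0=p_0<p_1<\dots<p_{M+1}=1$, with gaps at most $h$, including all anchor values. Add one agent with constant profile $p_l$ for each $l$. The two at the ends are stubborn. The others form a *ladder*: each listens with bias $\alpha$ to its two neighbours, with weights that balance the two pulls at these profiles. Each anchor now listens with bias $\alpha$ to the ladder agent with the same profile, so it satisfies Eq. 9.

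**Closing the loop.** Scale the weights of all gates, anchors and ladder agents so that $\sum_ja_{ij}(1+\max|\beta_{i,j}'|)<1$. Let input $k$ listen to $o_k$ with bias $\alpha$ and weight $\eta r/\kappa$. For small $\eta$ it satisfies the same bound.

Give each non-stubborn agent a self-loop carrying the remaining weight. The result is an $\mathcal F$-society with inertia. Every other agent is reachable from the two stubborn agents, so these are the only source components.

**Tracking the profiles.** Group the agents other than the inputs into blocks. Block $0$ holds the stubborn agents and block $1$ the ladder. Blocks $2,\dots,L$ hold one agent each, first the anchors and then the gates in circuit order. Each block listens only to itself, to earlier blocks and to inputs.

At its profile, each block $b\ge1$ is a contraction in its own variables:

- For a single agent, the derivative is $1-\sum_ja_{ij}\beta_{i,j}'(X_j-X_i)$. It lies in a compact subset of $(0,1)$ as $\xi$ ranges over $K$.
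- For the ladder, the Jacobian is non-negative and irreducible. Its row sums are at most $1$, and the first is less than $1$. So its spectral radius is less than $1$, and it is a contraction in a suitable norm, which we use for this block.

Let $e_b(B)$ be the distance of block $b$ from its profile at $\xi(B)$. The inputs agree with their profiles by definition. By the mean value theorem and uniform continuity, there are $\vartheta\in(0,1)$, $C\ge1$ and $\epsilon_*>0$, independent of $\eta$, with the following property. If all $e_b(B)\le\epsilon_*$ and $\xi(B),\xi(\mu(B))\in K$, then

$$e_b(\mu(B))\le\vartheta\,e_b(B)+C\max_{a<b}e_a(B)+\omega(\eta)\qquad(b\ge1).\tag{12}$$

Here $\omega(\eta)$ bounds the change in the profiles when $\xi$ moves by at most $\eta/\kappa$, so $\omega(\eta)\to0$ as $\eta\to0$. The quantity $e_0$ never changes. For small $\epsilon_*$ and $\eta$ the clamp is inactive, since the profiles of non-stubborn agents lie in a compact subset of $(0,1)$.

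Choose $\epsilon_L\in(0,\epsilon_*]$ with $\epsilon_L\max|\alpha'|\le\kappa\varepsilon/2$. Define $\epsilon_{b-1}=(1-\vartheta)\epsilon_b/(2C)$ for $b=L,\dots,1$. Take any small $\eta$ with $\omega(\eta)\le(1-\vartheta)\epsilon_1/2$, and put

$$U=\{B:\ \xi(B)\in K\text{ and }e_b(B)<\epsilon_b\text{ for all }b\}.$$

Item 1 of Def. 5 holds by construction, and Eq. 12 gives item 2. For $B\in U$,

$$\xi(\mu(B))_k-\xi(B)_k=\frac\eta\kappa\,\alpha(B_{o_k}-B_k).$$

Together with Eq. 11 and the choice of $\epsilon_L$, this gives Eq. 5. ∎

**Proof of Cor. 1 (Endless Fluctuation).** Take $m=2$ and $f(\xi)=(\frac14-|\xi|^2)\,\xi+(-\xi_2,\xi_1)$, where $|\cdot|$ is the Euclidean norm. By Eq. 5, one step from $U$ changes $|\xi|^2$ by

$$2\eta\Big[\big(\tfrac14-|\xi|^2\big)|\xi|^2+O(\varepsilon)+O(\eta)\Big].$$

For small $\varepsilon$ and $\eta$, this is positive near $|\xi|=\frac14$ and negative near $|\xi|=\frac34$. Steps have length $O(\eta)$. So a run starting in $U$ with $\frac14\le|\xi|\le\frac34$ stays in $U$ and in this annulus.

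On the annulus $|f|\ge\frac14$, so every step has length at least $\eta/8$, and the run does not converge. The required open set is $\{B\in U\cap(0,1)^n:\frac14<|\xi(B)|<\frac34\}$. ∎

This completes the four implications listed in Sec. 3.3, and hence the proof of Th. 1.

### A.4 Scales for Confirmation Bias

**Proof of Prop. 2 (Log-Odds).** We check Eq. 4 for $\rho(x)=x(1-x)$. Let $d=y-x$. The case $d=0$ is immediate. Reflecting opinions about $\frac12$ and replacing $c(d)$ by $c(-d)$, we may assume $d>0$. If $c(d)=0$, then $c'(d)=0$ and both sides vanish.

Otherwise put $u=\beta'(d)/c(d)=1+d\,c'(d)/c(d)$. By hypothesis, $\frac{1-2d}{1-d}\le u\le\frac1{1-d}$. Eq. 4 becomes

$$|u|\rho(y)-u\rho(x)-d(1-2x)\le0.$$

The left side is convex in $u$, so it suffices to check the two endpoints. Multiplied by $1-d$, the left side equals

$$\begin{aligned}
&-2d^2x&&\text{at the upper endpoint,}\\
&-2d^2(1-y)&&\text{at the lower endpoint, if }d\le\tfrac12,\\
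&-2(1-y)\big(x^2+y(1-y)\big)&&\text{at the lower endpoint, if }d>\tfrac12.
\end{aligned}$$

All three are non-positive. ∎

**Proof of Th. 4 (Confirmation Bias).** Convergence follows from Prop. 2 and Th. 2. Let $\phi$ be log-odds.

We first show that $x\mapsto\phi'(x)\,\mathtt{conf}_\delta(y-x)$ is *strictly* decreasing for every $y\in[0,1]$. It is non-increasing, and it is a rational function on each side of $y$. So it suffices to show that it is constant on neither side. For $0<y<1$ this holds because it is continuous and vanishes only at $y$. For $y=1$ it equals $(\delta+x)/((1+\delta)x)$, and $y=0$ is symmetric.

Now take two runs whose source components have the same limits. The second case of Lem. A.2 gives both runs the same partition. Their limits $\hat p$ and $\hat q$ are rest points, with $p,q\in(0,1)^N$. Suppose $a=d_\phi(p,q)>0$ is attained at $i$, say with $p_i>q_i$. Then

$$0=\sum_{j\ne i}w_{ij}\Big[\phi'(p_i)\,\beta_{i,j}(\hat p_j-p_i)-\phi'(q_i)\,\beta_{i,j}(\hat q_j-q_i)\Big],$$

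and each bracket is non-positive by Eq. 2.

If $j\notin N$, or if $|\phi(p_j)-\phi(q_j)|<a$, then Eq. 2 still applies after lowering $p_i$ slightly. By strict monotonicity, that bracket would be negative. Hence every influencer of $i$ lies in $N$ and also attains the distance $a$. Following edges backwards, we reach a source component. There the two limits agree, a contradiction. ∎

**Proof of Th. 5 (Exact Thresholds).** Above each threshold, $\beta$ is odd, $\beta'(\frac12)<0$, and $\beta>0$ on $(0,\frac12)$. For $d$ slightly below $\frac12$, the tug $(\beta,\frac12+d,\beta,\frac12-d)$ at $\frac12$ has $\ell_1,\ell_2<0$. So the indicator of $\{\frac12\}$ is an amplifier, and Th. 3 applies.

Prop. 2 covers $\mathtt{lin}_k$ for $k\le1$. It also covers $\mathtt{gauss}_k$ for $k\le2$, since then $2k|x|(1-|x|)\le1$.

For $\beta=\mathtt{exp}_2$, take $\rho(x)=\beta(\min(x,1-x))$. This function is $C^1$ and concave. With $d=y-x$, Eq. 4 becomes

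$$\big|1-2|d|\big|\,\rho(y)\le(1-2|d|)\,\rho(x)+d\,\rho'(x).$$

By symmetry assume $x\le\frac12$. Then $\rho(x)=xe^{-2x}$ and $\rho'(x)=(1-2x)e^{-2x}\ge0$. There are three cases.

- If $0\le d\le\frac12$, concavity gives $(1-2d)(\rho(y)-\rho(x))\le(1-2d)\,d\,\rho'(x)\le d\,\rho'(x)$.
- If $d<0$, then $|d|<\frac12$. The left side is $(1+2d)e^{-2d}\,ye^{-2x}$ and the right side is $ye^{-2x}$. The inequality holds because $1+2d\le e^{2d}$.
- If $d>\frac12$, put $z=1-y$ and $q=1-2x$, so that $2d-1=q-2z>0$. Using $e^{2x}\rho(y)\le3z$ and $z(q-2z)\le q^2/8$, we get

$$e^{2x}(2d-1)\big(\rho(x)+\rho(y)\big)\le qx+\tfrac38q^2\le q\big(x+\tfrac q2\big)=\tfrac q2\le dq=e^{2x}d\,\rho'(x).$$

By Prop. 1, $\mathtt{exp}_2$ has a scale $\phi$. For $k<2$ we have $\mathtt{exp}_k(x)=\frac2k\,\mathtt{exp}_2(kx/2)$, so $x\mapsto\phi(kx/2)$ is a scale for $\mathtt{exp}_k$. ∎
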